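\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}

\newcommand\te{\theta}
\newcommand\vep{\varepsilon}
\newcommand\mle{{\hat\theta}_n}
\newcommand\post{\pi_f^{(n)}}
\newcommand\diff{\mathrm{d}}

\begin{document}
\begin{frontmatter}
\title{On the Consistency of Loss-Based Learning from Bernoulli Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Bissiri and Walker's characterization of the loss
functions that lead to consistent updating from Bernoulli data. Necessity is
obtained by comparing three intervals at a single sample size and applying the
mean value theorem. Consistency under one prior of full support is enough for
this. One condition in the original statement is too strong, and we prove the
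equivalence with the exact condition. The results on the rate of convergence
and on the posterior variance are also corrected and proved briefly.
\end{abstract}

\begin{keyword}
Consistency\sep Loss function\sep Proper scoring rule.
\end{keyword}
\end{frontmatter}

\section{Introduction}
The purpose of this paper is to determine, by an elementary argument, which loss
functions allow one to learn the parameter of a Bernoulli sequence. Suppose that
a value $\te$ incurs the loss $f(\te)$ at each success and $f(1-\te)$ at each
failure, and that a prior is reweighted by the exponential of minus the
cumulative loss. Bayes' theorem corresponds to $f=-\ln$. The main result of
\citet{BW10}, their Proposition~1, describes the continuously differentiable $f$
for which this rule is consistent. Their programme is continued in \citet{BW12}
and \citet{BHW16}; see \citet{MT26} for a recent account.

Two parts of that result belong to well established theories. The losses whose
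expectation is uniquely minimized at the true parameter are the strictly proper
scoring rules. Their description by a weight function goes back to
\citet{SAM66}; see also \citet{Savage71}, \citet{BSS05} and
\citet[Section~3]{RW10}. Moreover, a well separated minimum gives consistency,
by a comparison of the numerator and denominator of the posterior. See, for
instance, \citet{Berk66}, \citet[Theorem~3]{Miller21} and
\citet[Theorem~1]{MS22}. We use both ideas, and prove the little that is needed
of each.

These concentration theorems give sufficient conditions. For the converse, that
consistency forces the loss to be strictly proper, the only proof we have seen
is the original one. It compares exponential rates of integrals through Fatou's
lemma and dominated convergence, once to show that the true parameter minimizes
the expected loss and again to exclude ties. The conditions on $f'$ are then
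derived separately.

Our argument avoids these steps. If the updated distribution is concentrated on
the middle one of three intervals, then its density with respect to the prior
must rise and then fall. By the mean value theorem this gives two derivatives of
opposite sign, and the two signs already imply both conditions on $f$. So
necessity requires no rate of decay and no separate treatment of ties, and the
same step characterizes the strictly proper losses. Sufficiency takes one
inequality. The only limit theorem in the proof of the equivalence is the strong
law of large numbers.

Propositions 1--3 below correspond to those with the same numbers in the arXiv
version of \citet{BW10}. Each of the original statements needs an amendment,
which we justify by a counterexample. The Appendix contains the proofs.

\section{Preliminaries}
Under $P_{\te_0}$, let $X_1,X_2,\dotsc$ be independent Bernoulli variables with
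parameter $\te_0\in(0,1)$, and put $\mle=n^{-1}\sum_{i=1}^nX_i$. A prior $\pi$
is any Borel probability measure on $(0,1)$. Fix $f\in C^1(0,1)$ and, for
$x,y\in(0,1)$, let
\[
d(x,y)=y\,\{f(x)-f(y)\}+(1-y)\,\{f(1-x)-f(1-y)\}.
\]
This is the excess expected loss of $x$ when the true parameter is $y$. It is
jointly continuous and $d(y,y)=0$.

Almost surely $\mle\to\te_0$, so that $0<\mle<1$ for large $n$; only such $n$
are considered. Write $d_n(t)=d(t,\mle)$. The cumulative loss of $t$ differs
from $n\,d_n(t)$ by a term free of $t$. Hence the updated distribution is
\begin{equation}\label{eq:post}
\post(\diff t)=q_n(t)\,\pi(\diff t),\qquad
q_n(t)=\frac{e^{-nd_n(t)}}{Z_n},\qquad
Z_n=\int_{(0,1)}e^{-nd_n}\,\diff\pi .
\end{equation}
\citet{BW10} arrive at it by minimizing the expected cumulative loss plus the
Kullback--Leibler divergence from the prior. Here \eqref{eq:post} serves as the
definition.

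Let $U_\vep=(\te_0-\vep,\te_0+\vep)\cap(0,1)$, with complements taken in
$(0,1)$. We call $\post$ \emph{consistent at} $\te_0$ if, for every $\vep>0$,
\[
\post(U_\vep)\longrightarrow1\qquad P_{\te_0}\text{-a.s.}
\]
This includes the requirement that $Z_n$ be finite for large $n$, which is
automatic for a nonnegative loss. The point $\te_0$ is in the support of $\pi$
if $\pi(U_\vep)>0$ for every $\vep>0$, and $\pi$ has \emph{full support} if this
holds for every $\te_0$.

We write $\wedge$ and $\vee$ for minimum and maximum. For
$0<\vep<\te_0\wedge(1-\te_0)$, put
\begin{align*}
\delta(\vep)&=d(\te_0-\vep,\te_0)\wedge d(\te_0+\vep,\te_0),\\
\delta_n(\vep)&=d_n(\te_0-\vep)\wedge d_n(\te_0+\vep),
\end{align*}
so that $\delta_n(\vep)\to\delta(\vep)$ almost surely.

\section{Theory}
We first identify the losses that give consistency, and then turn to the
variance formula by which \citet{BW10} choose among them.

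\subsection{Consistency}
\begin{proposition}\label{prop:main}
For $f\in C^1(0,1)$, the following conditions are equivalent.
\begin{enumerate}
\item[(i)] For every prior $\pi$, $\post$ is consistent at every $\te_0$ in the
support of $\pi$.
\item[(i$'$)] For some prior $\pi$ of full support, $\post$ is consistent at
every $\te_0\in(0,1)$.
\item[(ii)] $d(x,y)>0$ whenever $x\neq y$.
\item[(iii)] a) $xf'(x)=(1-x)f'(1-x)$ for every $x\in(0,1)$, and\\
b) $f$ is strictly decreasing.
\item[(iv)] Every nonempty open interval $J\subset(0,1)$ contains a point $y$
and points $s<m<t$ such that $d(m,y)<d(s,y)\wedge d(t,y)$.
\end{enumerate}
\end{proposition}

Conditions (i)--(iii) correspond to those of the original statement. Condition
(iv) is the link on which the proof rests. Condition (i$'$) shows that it makes
no difference whether (i) ranges over all priors or only over those with a
continuous density, or with full support, since each of these classes contains
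the uniform prior.

In place of (iii.b), the original statement has ``$f'(x)<0$ for every $x$''.
This implies (iii.b), so its sufficiency, together with (iii.a), is contained in
Proposition~\ref{prop:main}. However, it is not necessary. Take
\[
f(x)=\int_x^1(1-t)(2t-1)^2\,\diff t .
\]
Then $f$ is strictly decreasing, and $xf'(x)=-x(1-x)(2x-1)^2$ is unchanged when
$x$ is replaced by $1-x$. So (iii) holds, and with it (i) and (ii), although
$f'(1/2)=0$. The form (iii.b) agrees with the criterion for strict propriety of
\citet{BSS05}, as reported by \citet{RW10}.

For the rate of convergence, $a_n\asymp b_n$ means that $a_n/b_n$ is eventually
bounded away from zero and infinity.

\begin{proposition}\label{prop:rate}
Let $f$ satisfy (iii), let $\pi$ have a continuous density $p$, and let
$0<\vep<\te_0\wedge(1-\te_0)$. If $p>0$ and $f'<0$ at the three points $\te_0$
and $\te_0\pm\vep$, then
\begin{equation}\label{eq:rate}
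\post(U_\vep^c)\asymp n^{-1/2}\,e^{-n\delta_n(\vep)}
\qquad P_{\te_0}\text{-a.s.}
\end{equation}
In particular, $n^{-1}\ln\post(U_\vep^c)\to-\delta(\vep)$ almost surely.
\end{proposition}

The original statement has $\delta(\vep)$ in \eqref{eq:rate}, although its proof
leads to $\delta_n(\vep)$. The two cannot be interchanged. Take the uniform
prior, $\te_0=1/2$ and $f(x)=(1-x)^2/2$, so that $d(x,y)=(x-y)^2/2$. With
$r_n=|\mle-1/2|$,
\[
n\{\delta(\vep)-\delta_n(\vep)\}=nr_n(\vep-r_n/2).
\]
This is almost surely unbounded, since $2nr_n$ is the absolute value of a simple
symmetric random walk. A positivity assumption on $p$, implicit in the original,
is also needed. Lemma~\ref{lem:laplace} shows that the order in \eqref{eq:rate}
changes if, for example, $p(\te_0)>0$ and $p(\te_0\pm\vep)=0$.

\subsection{The choice of the loss function}
Let $V_f(\mle)$ be the variance of $\post$.

\begin{proposition}\label{prop:var}
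Let $f$ satisfy (iii) and let $\pi$ have a continuous density $p$. If
$p(\te_0)>0$ and $f'(\te_0)<0$, then
\begin{equation}\label{eq:var}
nV_f(\mle)\longrightarrow\frac{\te_0(1-\te_0)}{-\te_0f'(\te_0)}
\qquad P_{\te_0}\text{-a.s.}
\end{equation}
\end{proposition}

Again, full support cannot replace the assumption $p(\te_0)>0$. In the last
example, change the prior density to $p(t)=12(t-1/2)^2$. Almost surely
$\mle=1/2$ infinitely often, and along those $n$,
\[
nV_f(\mle)\longrightarrow
\int_{\mathbb R}u^4e^{-u^2/2}\,\diff u\Big/\int_{\mathbb R}u^2e^{-u^2/2}\,\diff u=3,
\]
while the right side of \eqref{eq:var} is $1$.

The criterion of \citet{BW10} is unaffected by these amendments. Among the
losses satisfying (iii) with $f'<0$, the limit in \eqref{eq:var} is a fixed
multiple of $\te_0(1-\te_0)$ exactly when $f(x)=-M\ln x$, up to an additive
constant, for some $M>0$. It equals $\te_0(1-\te_0)$ when $M=1$, which is
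Bayesian updating.

\section{Discussion}
The equivalence comes from the fact that a local property of the expected loss,
condition (iv), determines its global shape. The passage from consistency to
(iv) uses only that $q_n$ is a decreasing function of $d_n$, and that a suitable
sample exists for one value of $n$. So (iii) remains necessary if the factor $n$
in \eqref{eq:post} is replaced by any positive learning rate, and if consistency
is required only in probability, at a dense set of values of $\te_0$, under one
prior of full support.

\section*{Appendix}
Define the continuous functions
\[
D(x,y)=\frac{\partial d}{\partial x}(x,y)=yf'(x)-(1-y)f'(1-x),
\qquad w(x)=-\frac{f'(x)}{1-x}.
\]
Condition (iii.a) says that $D(x,x)=0$ for all $x$. The identity in the next
lemma is the weight function representation of \citet{SAM66}, which
\citet{BW10} also use. The resulting monotonicity is known as order sensitivity;
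see \citet{FZ19}.

\begin{lemma}\label{lem:shape}
If (iii.a) holds, then
\begin{equation}\label{eq:D}
D(x,y)=(x-y)\,w(x).
\end{equation}
If (iii.b) also holds, then $d(\cdot,y)$ is strictly decreasing on $(0,y]$ and
strictly increasing on $[y,1)$.
\end{lemma}

\begin{proof}
Substituting $f'(1-x)=xf'(x)/(1-x)$ in $D$ gives \eqref{eq:D}. Under (iii.b),
the continuous function $w$ is nonnegative and does not vanish identically on
any interval. So \eqref{eq:D} has a negative integral over each interval to the
left of $y$, and a positive integral over each interval to the right.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
The uniform prior shows that (i) implies (i$'$). By Lemma~\ref{lem:shape}, (iii)
implies (ii), and taking $m=y$ shows that (ii) implies (iv). Three implications
remain.

\medskip\noindent
\emph{(i$'$) implies (iv).} Take three disjoint nonempty open subintervals
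$I_1,I_2,I_3$ of $J$, ordered from left to right, and let $\te_0\in I_2$. Almost
surely $\mle\to\te_0$ and $\post(I_2)\to1$. Hence there are a sample and an $n$
for which $y=\mle$ lies in $J$ and
\[
\frac{\post(I_2)}{\pi(I_2)}>
\frac{\post(I_1)}{\pi(I_1)}\vee\frac{\post(I_3)}{\pi(I_3)} .
\]
These ratios are the $\pi$-averages of $q_n$ over the three intervals. So there
are $s\in I_1$, $m\in I_2$ and $t\in I_3$ with $q_n(m)>q_n(s)\vee q_n(t)$, that
is, $d(m,y)<d(s,y)\wedge d(t,y)$.

\medskip\noindent
\emph{(iv) implies (iii).} By the mean value theorem on $[s,m]$ and on $[m,t]$,
every $J$ contains points $y$ and $u<v$ with
\begin{equation}\label{eq:signs}
D(u,y)<0<D(v,y).
\end{equation}
Letting $J$ shrink to a point $x$ gives $D(x,x)\le0\le D(x,x)$, which is
(iii.a). By \eqref{eq:D}, the inequalities \eqref{eq:signs} now read
\[
(u-y)\,w(u)<0<(v-y)\,w(v).
\]
Since $u<v$, either $u<y$ or $v>y$, and accordingly $w(u)>0$ or $w(v)>0$. Thus
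$f'$ is negative somewhere in every interval. Being continuous, it is nowhere
positive, and (iii.b) follows.

\medskip\noindent
\emph{(iii) implies (i).} We already know that (ii) holds, so $Z_n\le1$, and
$\delta(\vep)>0$ for $0<\vep<\te_0\wedge(1-\te_0)$. It is enough to treat such
$\vep$. Choose $\eta\in(0,\vep)$ so small that
\[
\gamma:=d(\te_0-\eta,\te_0)\vee d(\te_0+\eta,\te_0)<\delta(\vep),
\]
and put $\gamma_n=d_n(\te_0-\eta)\vee d_n(\te_0+\eta)$. Once $\mle\in U_\eta$,
Lemma~\ref{lem:shape} gives $d_n\ge\delta_n(\vep)$ on $U_\vep^c$ and
$d_n\le\gamma_n$ on $U_\eta$. Therefore
\[
\post(U_\vep^c)\le\frac{e^{-n\delta_n(\vep)}}{\pi(U_\eta)\,e^{-n\gamma_n}} .
\]
The bound tends to zero almost surely, because $\pi(U_\eta)>0$ and
$\delta_n(\vep)-\gamma_n\to\delta(\vep)-\gamma>0$.
\end{proof}

Propositions \ref{prop:rate} and \ref{prop:var} follow from one further lemma.
It is Laplace's method in its usual form of rescaling and dominated convergence;
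compare \citet[Theorem~4]{Miller21}. Identity \eqref{eq:D} supplies both the
limits and the dominating functions, so no Taylor remainder has to be estimated.

\begin{lemma}\label{lem:laplace}
Assume (iii), let $p$ be a continuous probability density on $(0,1)$, and fix a
sample sequence with $\mle\to\te_0$.
\begin{enumerate}
\item[a)] If $w(\te_0)>0$, then for $k=0,1,2$,
\[
M_{k,n}:=n^{(k+1)/2}\int_0^1(t-\mle)^ke^{-nd_n(t)}p(t)\,\diff t
\]
converges to $p(\te_0)\int_{\mathbb R}u^ke^{-w(\te_0)u^2/2}\,\diff u$.
\item[b)] Let $0<\vep<\te_0\wedge(1-\te_0)$, let $b$ be either of the points
$\te_0\pm\vep$, and let $T_b$ be the component of $U_\vep^c$ containing $b$. If
$w(b)>0$, then
\[
n\int_{T_b}e^{-n\{d_n(t)-d_n(b)\}}p(t)\,\diff t
\longrightarrow\frac{p(b)}{\vep\,w(b)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
a) Choose $K=[\te_0-\eta,\te_0+\eta]\subset(0,1)$, with $\eta>0$, on which
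$w\ge c>0$. Take $n$ so large that $|\mle-\te_0|\le\eta/2$. Integrating
\eqref{eq:D} gives $d_n(t)\ge c(t-\mle)^2/2$ on $K$, and then
$d_n\ge c\eta^2/8$ on $K^c$ by Lemma~\ref{lem:shape}. So $K^c$ contributes at
most $n^{3/2}e^{-nc\eta^2/8}$ in absolute value. On $K$, substitute
$t=\mle+u/\sqrt n$. Each fixed real $u$ eventually lies in the range of
integration, and by \eqref{eq:D},
\[
n\,d_n(t)=\int_0^u v\,w(\mle+v/\sqrt n)\,\diff v\longrightarrow w(\te_0)u^2/2 .
\]
The new integrand $u^ke^{-nd_n(t)}p(t)$ is dominated by
$|u|^ke^{-cu^2/2}\max_Kp$, and the claim follows.

b) Let $b=\te_0+\vep$. Choose $K=[b,b+\eta]\subset(0,1)$, with $\eta>0$, on
which $w\ge c>0$. Take $n$ so large that $b-\mle\ge\vep/2$. By \eqref{eq:D},
$d_n(t)-d_n(b)\ge c\vep(t-b)/2$ on $K$. So, by Lemma~\ref{lem:shape},
$T_b\setminus K$ contributes at most $ne^{-nc\vep\eta/2}$. On $K$, substitute
$t=b+u/n$. For fixed $u\ge0$,
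\[
n\{d_n(t)-d_n(b)\}=\int_0^u(b+v/n-\mle)\,w(b+v/n)\,\diff v
\longrightarrow\vep\,w(b)\,u .
\]
The new integrand is dominated by $e^{-c\vep u/2}\max_Kp$, so the limit is
$p(b)\int_0^\infty e^{-\vep w(b)u}\,\diff u$, as claimed. For $b=\te_0-\vep$,
argue in the same way with $K=[b-\eta,b]$ and $t=b-u/n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Part a) of Lemma~\ref{lem:laplace} gives $Z_n=n^{-1/2}M_{0,n}\asymp n^{-1/2}$,
and part b) gives
\[
\int_{U_\vep^c}e^{-nd_n}\,\diff\pi
\asymp\frac{e^{-nd_n(\te_0-\vep)}+e^{-nd_n(\te_0+\vep)}}{n}
\asymp\frac{e^{-n\delta_n(\vep)}}{n}.
\]
Dividing yields \eqref{eq:rate}. The last assertion follows from
$\delta_n(\vep)\to\delta(\vep)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:var}]
By part a) of Lemma~\ref{lem:laplace},
\[
nV_f(\mle)=\frac{M_{2,n}}{M_{0,n}}-\Big(\frac{M_{1,n}}{M_{0,n}}\Big)^2
\longrightarrow\frac1{w(\te_0)}=\frac{\te_0(1-\te_0)}{-\te_0f'(\te_0)} .
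\qedhere
\]
\end{proof}

\end{document}
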